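\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bsig}{\bar{\sigma}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\SOL}{SOL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{stassumption}{Standing Assumption}
\newtheorem{remark}{Remark}

\title{Robust equilibrium seeking in uncertain Nash games:\\
A short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Fochesato, Fabiani and Lygeros for a
distributed, relaxed-inertial forward-backward-forward method in monotone
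games with uncertain coupling constraints. We prove it with one nonnegative
Lyapunov function. The usual separate arguments for the boundedness of the
iterates and for the convergence of their distances to a solution are then
unnecessary. The proof covers the exact relaxation rule of the theorem and
every inertial sequence that it allows, monotone or not. The original
step-size condition is misprinted: we use the intended one, and show by an
example that the correction is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Generalized Nash equilibrium problems (GNEPs) describe selfish agents whose
decisions are tied together by shared constraints \cite{FK}. When the data of
these constraints are uncertain, one may ask for an equilibrium that remains
feasible under every disturbance. For polyhedral uncertainty, Fochesato,
Fabiani and Lygeros \cite{FFL} remove the disturbance by duality \cite{BEN},
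distribute the multipliers over a graph as in \cite{YP,FSG}, and apply a
relaxed-inertial version \cite{Cui} of Tseng's forward-backward-forward (FBF)
method \cite{Tseng}. Their main result, \cite[Th.~2]{FFL}, asserts convergence
to a variational equilibrium for arbitrary inertial parameters
$0<\sigma_k\le\bsig<1$.

The standard analysis of inertial methods goes back to Alvarez and Attouch
\cite{AA}. It is carried out for relaxed FBF methods in \cite{AM,BSV,MRV}, and
the shortest version we know is the fixed-point treatment in
\cite[\S2]{MFP}. Let $h_k$ be the squared distance of the $k$-th iterate to a
solution, and $v_k$ the last displacement. Before passing to a cluster point,
this analysis has three stages. First, an energy of the type
\begin{equation}\label{eq:classical}
H_k=h_k-\sigma_kh_{k-1}+c_k\|v_k\|^2
\end{equation}
is shown to decrease, provided that $(\sigma_k)$ is nondecreasing. Second,
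since $H_k$ has no evident sign, an induction or an argument by contradiction
bounds it from below, whence $\sum_k\|v_k\|^2<\infty$. Third, a lemma on real
sequences, which sums the positive parts of $h_k-h_{k-1}$, shows that $h_k$
converges. Decreasing parameters with a summable excess over their limit
receive a separate proof in \cite[Th.~3.8]{MRV}, while \cite{AC} treats
general parameters in the proximal method through conditions on series of
their products. The proof in \cite{FFL} also relies on \eqref{eq:classical},
which can increase for some of the sequences allowed in the statement
(\S\ref{sec:ex-energy}).

Our observation is that the three stages merge into one if the positive part
is taken \emph{after} adding the kinetic term to $h_k-h_{k-1}$. The
contributions are the following:
\begin{enumerate}
\item We show that, for a suitable constant $c$, the function
\[
V_k=(1-\bsig)h_{k-1}+\big[h_k-h_{k-1}+c\|v_k\|^2\big]_+
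\]
decreases. It is nonnegative and controls $h_{k-1}$ by its very definition,
and the proof never compares $\sigma_k$ with $\sigma_{k+1}$
(Lemma~\ref{lem:lyap}).
\item We deduce \cite[Th.~2]{FFL}, including the passage from the limit point
back to the uncertain game, without using any result of \cite{FFL} or any
convergence theorem (\S\ref{sec:game}--\ref{sec:alg}).
\item We give small examples showing where the statement and the argument of
\cite{FFL} need correction (\S\ref{sec:examples}).
\end{enumerate}
We have not found the function $V_k$ in the literature. The other ingredients
are known; we credit them where they appear and prove them for completeness.
All proofs are collected in the Appendix.

\subsection{Preliminaries}

\subsubsection{Notation}
We write $[t]_+=\max\{t,0\}$, $\col(\cdot)$ for stacked vectors, and
$\bs 1\in\R^N$ for the vector of ones. Matrix norms are spectral norms. For
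$\Phi\succ0$, we set $\langle u,v\rangle_\Phi=u^\top\Phi v$, with norm
$\|\cdot\|_\Phi$.

\subsubsection{Operator theory}
A map $F$ is monotone if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. For
a nonempty closed convex set $C$, let $\SOL(F,C)$ be the set of $u\in C$ such
that $\langle F(u),v-u\rangle\ge0$ for all $v\in C$. This is the set
$\zer(F+\mathrm N_C)$, where $\mathrm N_C$ is the normal cone, empty outside
$C$. We use three textbook facts.
\begin{itemize}
\item In any Euclidean space, $\proj_C$ is continuous, and $y=\proj_C(u)$
satisfies $\langle u-y,y-v\rangle\ge0$ for all $v\in C$ \cite{BC}.
\item If $C$ is compact and $F$ is continuous, then $\SOL(F,C)\ne\emptyset$
\cite[Cor.~2.2.5]{FP}.
\item A feasible and bounded linear program and its dual attain the same
optimal value. In particular, the Karush--Kuhn--Tucker (KKT) conditions
characterize its solutions \cite[Ch.~7]{Sch}.
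\end{itemize}

\subsubsection{Graph theory}
The Laplacian $L$ of a connected undirected graph on $N$ vertices is
symmetric and positive semidefinite, with kernel spanned by $\bs1$. Thus the
kernel of $L\otimes I$ consists of the vectors $\bs1\otimes u$, and its range
consists of the vectors whose $N$ blocks sum to zero.

\section{Nash games with uncertain coupling constraints}\label{sec:game}

This section recalls the model of \cite{FFL} and its deterministic form.

\subsection{Mathematical setup}

Agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i$ in a nonempty polytope
$\Omega_i$ to minimize $J_i(x_i,\bs x_{-i})$. The profile
$\bs x=\col((x_i)_i)$ must satisfy finitely many constraints of the form
\begin{equation}\label{eq:robust}
\sum_{i\in\mc I}(a_i^0+P_i\delta_i)^\top x_i\le b^0+q^\top\delta
\qquad\text{for all }\delta_i\in\Delta_i,\ \delta\in\Delta .
\end{equation}
Here $\Delta_i=\{\delta_i\mid D_i\delta_i\le d_i\}$ and
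$\Delta=\{\delta\mid D\delta\le d\}$ are polytopes that contain a
neighborhood of the origin. Let $\mc X$ be the compact convex set of profiles
in $\prod_i\Omega_i$ that satisfy these constraints.

\begin{stassumption}
The set $\mc X$ is nonempty. Each $J_i(\cdot,\bs x_{-i})$ is convex and
continuously differentiable, and the pseudo-gradient
$F(\bs x)=\col((\nabla_{x_i}J_i(\bs x))_i)$ is monotone with Lipschitz
constant $\ell_F$. \hfill$\square$
\end{stassumption}

\begin{stassumption}
The agents communicate over a connected undirected graph with Laplacian $L$.
\hfill$\square$
\end{stassumption}

Slater's condition, also assumed in \cite{FFL}, will not be needed.

\begin{definition}
A \emph{variational generalized Nash equilibrium} (v-GNE) of the uncertain
game is a point of $\SOL(F,\mc X)$. \hfill$\square$
\end{definition}

A v-GNE $\bs x^\star$ is a worst-case equilibrium in the sense of
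\cite[Def.~1]{FFL}. Indeed, if $(x_i,\bs x^\star_{-i})\in\mc X$, convexity
gives
$J_i(x_i,\bs x_{-i}^\star)-J_i(\bs x^\star)\ge
\nabla_{x_i}J_i(\bs x^\star)^\top(x_i-x_i^\star)\ge0$.

\subsection{Extended game reformulation}

In the extended game, agent $i$ keeps the same cost and chooses
$w_i=\col(x_i,y_i,z_i)$ in the polyhedron
\[
\mc W_i=\{w_i\mid x_i\in\Omega_i,\ y_i\ge0,\ z_i\ge0,\
D_i^\top y_i=P_i^\top x_i,\ D^\top z_i=-q\}.
\]
With $\bs z=\col((z_i)_i)$, the coupling constraints are
\begin{equation}\label{eq:coupling}
\sum_{i\in\mc I}\Big((a_i^0)^\top x_i+d_i^\top y_i+\tfrac1Nd^\top z_i\Big)
\le b^0,\qquad (L\otimes I)\bs z=0 .
\end{equation}
If there are several constraints \eqref{eq:robust}, each has its own
variables $y_i,z_i$ and its own copy of \eqref{eq:coupling}. In all cases the
feasible set has the form
\[
\mc K=\{\bs w\in\mc W\mid S\bs w\le s,\ R\bs w=0\},
\]
with $\mc W=\prod_i\mc W_i$, $S=[S_1\cdots S_N]$ and $R=[R_1\cdots R_N]$. The
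pseudo-gradient becomes
$\tilde F(\bs w)=\col((\nabla_{x_i}J_i(\bs x),0,0)_i)$. The usual duality
argument of robust optimization \cite{BEN} links the two games.

\begin{proposition}\label{prop:lift}
The set $\SOL(\tilde F,\mc K)$ is nonempty, and its image under
$\bs w\mapsto\bs x$ is the set of v-GNE of the uncertain game.
\hfill$\square$
\end{proposition}

\section{Distributed v-GNE seeking}\label{sec:alg}

\subsection{The operator splitting}

Each agent holds multipliers $\lambda_i,\mu_i$ for the coupling inequalities
and equalities, and auxiliary variables $\nu_i,\chi_i$ of the same respective
sizes. Fix a decomposition $s=\sum_is_i$, and put $\bar s=\col((s_i)_i)$,
$\bar S=\diag((S_i)_i)$ and $\hat R=\diag((R_i)_i)$. Let $\bar L$ and $\hat L$
be the matrices $L\otimes I$ of the sizes of $\bs\lambda$ and $\bs\mu$. For
$W=\col(\bs w,\bs\nu,\bs\lambda,\bs\chi,\bs\mu)$, define
\begin{equation}\label{eq:A}
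\mc A(W)=\begin{bmatrix}
\tilde F(\bs w)+\bar S^\top\bs\lambda+\hat R^\top\bs\mu\\
\bar L\bs\lambda\\
\bar s-\bar S\bs w+\bar L(\bs\lambda-\bs\nu)\\
\hat L\bs\mu\\
-\hat R\bs w+\hat L(\bs\mu-\bs\chi)
\end{bmatrix},
\qquad
\Theta=\{W\mid\bs w\in\mc W,\ \bs\lambda\ge0\}.
\end{equation}
The operator of \cite{FFL} is $T=\mc A+\mathrm N_\Theta$, so that
$\zer(T)=\SOL(\mc A,\Theta)$. The next two statements follow the pattern of
\cite{YP,FSG}.

\begin{proposition}\label{prop:zeros}
The image of $\zer(T)$ under $W\mapsto\bs w$ is $\SOL(\tilde F,\mc K)$.
\hfill$\square$
\end{proposition}

\begin{lemma}\label{lem:A}
The map $\mc A$ is monotone, and
$\ell_{\mc A}=\ell_F+4\|L\|+\|S\|+\|R\|>0$ is a Lipschitz constant for it.
\hfill$\square$
\end{lemma}

\subsection{The preconditioned relaxed-inertial FBF scheme}

Agent $i$ picks one positive step size for each of its five variables
$w_i,\nu_i,\lambda_i,\chi_i,\mu_i$. The diagonal matrix $\Phi$ holds the
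\emph{reciprocals} of these step sizes. From arbitrary $W_{-1}$ and $W_0$, the
RIpFBF algorithm of \cite{FFL} iterates
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
Z_k&=W_k+\sigma_k(W_k-W_{k-1}),\\
Y_k&=\proj_\Theta\big(Z_k-\Phi^{-1}\mc A(Z_k)\big),\\
W_{k+1}&=(1-\rho_k)Z_k
+\rho_k\big[Y_k-\Phi^{-1}(\mc A(Y_k)-\mc A(Z_k))\big].
\end{aligned}\right.
\end{equation}
To update its own variables, an agent needs only the decisions that enter its
cost and the variables of its neighbors.

Set $G=\Phi^{-1}\mc A$ and $\ell_\Phi=\ell_{\mc A}/\lambda_{\min}(\Phi)$. The
last two lines of \eqref{eq:scheme} say that $W_{k+1}=Z_k-\rho_kQ(Z_k)$, where
\begin{equation}\label{eq:Q}
Q(Z)=(Z-Y)-(G(Z)-G(Y)),\qquad Y=\proj_\Theta(Z-G(Z)).
\end{equation}
The following lemma is a form of Tseng's estimate \cite{Tseng}. For its
formulation through $Q$, see \cite[Prop.~1]{BSV} and \cite{Gis}; the constant
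$1+\ell_\Phi^2$ appears in \cite[Prop.~3.5]{MRV}.

\begin{lemma}\label{lem:Q}
Let $\ell_\Phi<1$. Then $Q$ is continuous, its zeros belong to $\zer(T)$, and
\[
\|Q(Z)\|_\Phi^2\le(1+\ell_\Phi^2)\,\langle Q(Z),Z-\omega\rangle_\Phi
\]
for all $Z$ and all $\omega\in\zer(T)$. \hfill$\square$
\end{lemma}

The next lemma replaces the three stages described in \S\ref{sec:intro}.

\begin{lemma}\label{lem:lyap}
Let $\omega$ and $(W_k)_{k\ge-1}$ be points of a real inner product space. Let
$0\le\sigma_k\le\bsig<1$ and $c>0$, and write
\[
h_k=\|W_k-\omega\|^2,\qquad v_k=W_k-W_{k-1},\qquad Z_k=W_k+\sigma_kv_k .
\]
Suppose that, for all $k\ge0$,
\begin{equation}\label{eq:step}
h_{k+1}\le\|Z_k-\omega\|^2-\frac{c}{1-\sigma_k}\|W_{k+1}-Z_k\|^2 .
\end{equation}
Then $V_k=(1-\bsig)h_{k-1}+\big[h_k-h_{k-1}+c\|v_k\|^2\big]_+$ satisfies
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\varepsilon\|v_k\|^2,\qquad
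\varepsilon=(1-\bsig)c-\bsig(1+\bsig),
\end{equation}
for all $k\ge0$. \hfill$\square$
\end{lemma}

For instance, an exact proximal step satisfies \eqref{eq:step} with
$c=1-\bsig$. Then $\varepsilon=1-3\bsig$, which is the threshold of \cite{AA},
obtained here without monotonicity of $(\sigma_k)$. For \eqref{eq:scheme}, the
lemma gives the main result.

\begin{theorem}[cf.\ {\cite[Th.~2]{FFL}}]\label{th:main}
Let all step sizes lie in $(0,1/\ell_{\mc A})$, that is, $\ell_\Phi<1$. Let
$(\sigma_k)$ be any sequence with $0\le\sigma_k\le\bsig<1$, and let
\begin{equation}\label{eq:rho}
\rho_k=\frac{2(1-\bsig)^2}{(1+\ell_\Phi)(2\sigma_k^2-\sigma_k+1)} .
\end{equation}
Then the sequence $(W_k)$ generated by \eqref{eq:scheme} converges to a zero
of $T$. In particular $\bs w_k\to\bs w^\star$, and the subvector
$\bs x^\star$ of $\bs w^\star$ is a v-GNE of the uncertain game.
\hfill$\square$
\end{theorem}

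\begin{remark}\label{rem:misprints}
We have corrected the printed formulation in \cite{FFL} in two respects.

(i) The step-size condition is printed there as
$\lambda_{\min}(\Phi)\in(0,1/\ell_{\mc A})$, although $\Phi$ contains the
reciprocal step sizes. Under that reading the assertion is false
(\S\ref{sec:ex-step}). The intended condition is
$\lambda_{\max}(\Phi^{-1})\in(0,1/\ell_{\mc A})$: the proof in \cite{FFL}
relies on the sign of $1-\ell_\Phi^2$, and its simulations take the step sizes
in this interval.

(ii) The scheme \eqref{eq:scheme} is the compact one from which \cite{FFL}
derives its Algorithm~1 and on which its proof operates, with a stray $X_k$
read as $W_k$. Step (S2) of the agent-wise listing there departs from this
scheme in some signs and Laplacian terms. We regard these as misprints, and
make no claim about the literal listing. \hfill$\square$
\end{remark}

\section{Illustrative examples}\label{sec:examples}

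\subsection{The classical energy can increase}\label{sec:ex-energy}

The set $\zer(T)$ always has more than one point, since any vector
$\bs1\otimes u$ can be added to $\bs\nu$. Start from
$W_{-1}=W_0\in\zer(T)$, and measure distances to another zero $\omega$. The
iterates are constant, so \eqref{eq:classical} equals $(1-\sigma_k)h_0$, which
increases whenever $\sigma_k$ decreases. In contrast, $V_k=(1-\bsig)h_0$ for
all $k$.

\subsection{The printed step-size condition}\label{sec:ex-step}

Take two agents with $\Omega_i=[0,1]$, $P_i=0$, $q=0$ and $b^0=1$. Describe
$\Delta_i=\Delta=[-1,1]$ by $D_i=D=\col(1,-1)$ and $d_i=d=\col(1,1)$. Let
$a_i^0=0$, $J_i=x_i^2/(2\alpha)$ and $\Phi=\alpha^{-1}I$. The standing
assumptions and Slater's condition hold, and the only v-GNE is $\bs x=0$.
Since $\ell_{\mc A}$ is $1/\alpha$ plus a constant, we have
$\lambda_{\min}(\Phi)<1/\ell_{\mc A}$ for large $\alpha$.

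However, $G(Z)$ and $Z$ have the same $\bs x$-part, and the constraints
defining $\mc W_i$ do not link $x_i$ to $(y_i,z_i)$. Hence the $\bs x$-parts
of $Y$ and $Q(Z)$ in \eqref{eq:Q} vanish. If
$\bs x_{-1}=\bs x_0=\col(1,1)$, then $\bs x_k=\col(1,1)$ for all $k$.

\subsection{Why the reformulation is stated for variational equilibria}

The proof in \cite{FFL} ends by invoking \cite[Th.~1]{FFL}, according to which
every equilibrium of the extended game, variational or not, yields an
equilibrium of the uncertain game. This can fail. In the previous example,
take instead $a_i^0=1$, $J_1=x_1$ and $J_2=-x_2$. Consider the point
$\bs x=0$, $y_1=\col(\frac12,\frac12)$, $y_2=0$, $\bs z=0$. Agent~1 attains
its least cost and exhausts the resource in \eqref{eq:coupling} through
$y_1$, so agent~2 cannot improve. Yet in the uncertain game agent~2 can move
to $x_2=1$. Theorem~\ref{th:main} needs only the variational statement,
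Proposition~\ref{prop:lift}.

\section{Conclusion}

The convergence of the RIpFBF algorithm follows from Tseng's estimate and a
single nonnegative Lyapunov function. Placing the kinetic term inside the
positive part removes two of the three stages of the usual analysis, together
with its monotonicity requirement on the inertial parameters.
Lemma~\ref{lem:lyap} does not involve the game, and applies to any inertial
method whose basic step satisfies \eqref{eq:step}.

\appendix

\subsection{Proofs of \S\ref{sec:game}}

\textit{Proof of Proposition~\ref{prop:lift}}:
Linear programming duality gives, with all extrema attained,
\begin{align*}
\max_{\delta_i\in\Delta_i}\delta_i^\top P_i^\top x_i
&=\min\{d_i^\top y_i\mid y_i\ge0,\ D_i^\top y_i=P_i^\top x_i\},\\
\max_{\delta\in\Delta}\,(-q^\top\delta)
&=\min\{d^\top z\mid z\ge0,\ D^\top z=-q\}.
\end{align*}
The equality in \eqref{eq:coupling} means that all $z_i$ coincide. Hence
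$\bs x\in\prod_i\Omega_i$ satisfies \eqref{eq:robust} if and only if it
extends to some $\bs w\in\mc W$ satisfying \eqref{eq:coupling}. Applying this
to each constraint shows that $\bs w\mapsto\bs x$ maps $\mc K$ onto $\mc X$.
Since $\tilde F(\bs w)^\top(\bs w'-\bs w)=F(\bs x)^\top(\bs x'-\bs x)$, it
also maps $\SOL(\tilde F,\mc K)$ onto $\SOL(F,\mc X)$. The latter set is
nonempty, because $F$ is continuous and $\mc X$ is nonempty, compact and
convex. \hfill$\blacksquare$

\subsection{Proofs of \S\ref{sec:alg}}

\textit{Proof of Proposition~\ref{prop:zeros}}:
A point $\bs w$ lies in $\SOL(\tilde F,\mc K)$ exactly when it minimizes the
linear function $\bs w'\mapsto\tilde F(\bs w)^\top\bs w'$ over the polyhedron
$\mc K$. This holds exactly when some $\lambda,\mu$ satisfy the KKT conditions
\begin{equation}\label{eq:KKT}
0\in\tilde F(\bs w)+S^\top\lambda+R^\top\mu+\mathrm N_{\mc W}(\bs w),
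\qquad 0\le\lambda\perp s-S\bs w\ge0,\qquad R\bs w=0 .
\end{equation}
Now consider the inclusion $0\in T(W)$. Its second and fourth rows say that
$\bs\lambda=\bs1\otimes\lambda$ and $\bs\mu=\bs1\otimes\mu$ for some
$\lambda,\mu$. Its first row is then the first condition in \eqref{eq:KKT},
and the other two rows read
\begin{equation}\label{eq:blocks}
0\le\bs1\otimes\lambda\perp\bar s-\bar S\bs w-\bar L\bs\nu\ge0,
\qquad\hat R\bs w+\hat L\bs\chi=0 .
\end{equation}
Summing the $N$ blocks in \eqref{eq:blocks} gives the rest of \eqref{eq:KKT}.
Conversely, assume \eqref{eq:KKT}. The range of $L\otimes I$ contains every
vector whose blocks sum to zero. We can therefore choose $\bs\nu$ and
$\bs\chi$ with
$\bar s-\bar S\bs w-\bar L\bs\nu=\frac1N\bs1\otimes(s-S\bs w)$ and
$\hat L\bs\chi=-\hat R\bs w$, and \eqref{eq:blocks} follows.
\hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:A}}:
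The map $W\mapsto\col(\tilde F(\bs w),0,\bar s,0,0)$ is monotone and
$\ell_F$-Lipschitz, as $F$ is. The rest of \eqref{eq:A} is the sum of four
linear maps. Those formed by the $\bar S$-blocks, the $\hat R$-blocks and the
off-diagonal Laplacian blocks are skew-symmetric, with norms at most $\|S\|$,
$\|R\|$ and $\|L\|$. The fourth, $\diag(0,0,\bar L,0,\hat L)$, is positive
semidefinite with norm $\|L\|$. Monotonicity and the Lipschitz bound follow by
addition. Finally, $d\ne0$ gives $S\ne0$, so $\ell_{\mc A}>0$.
\hfill$\blacksquare$

\medskip
\textit{Proof of Lemma~\ref{lem:Q}}:
We use the inner product $\langle\cdot,\cdot\rangle_\Phi$, drop the subscript,
and write $\ell=\ell_\Phi$. In this inner product, $G$ is monotone and
$\ell$-Lipschitz by Lemma~\ref{lem:A}, and $\zer(T)=\SOL(G,\Theta)$. The
projection onto $\Theta$ is unchanged, because $\Theta$ is a product and
$\Phi$ is a multiple of the identity on each factor. Thus $Q$ is continuous.
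Since $Q(Z)-G(Y)=Z-G(Z)-Y$, the projection inequality reads
\begin{equation}\label{eq:proj}
\langle Q(Z),Y-U\rangle\ge\langle G(Y),Y-U\rangle
\qquad\text{for all }U\in\Theta .
\end{equation}
Put $u=Z-Y$ and $g=G(Z)-G(Y)$. Then $Q(Z)=u-g$, $\|g\|\le\ell\|u\|$ and
$\langle g,u\rangle\ge0$. If $Q(Z)=0$, then $u=0$ because $\ell<1$, and
\eqref{eq:proj} says that $Z=Y\in\SOL(G,\Theta)$.

For $U=\omega\in\zer(T)$, the right-hand side of \eqref{eq:proj} is at least
$\langle G(\omega),Y-\omega\rangle\ge0$. Hence
$\langle Q(Z),Z-\omega\rangle\ge\langle u-g,u\rangle$, and the estimate
follows from
\[
(1+\ell^2)\langle u-g,u\rangle-\|u-g\|^2
=\big(\ell^2\|u\|^2-\|g\|^2\big)+(1-\ell^2)\langle g,u\rangle\ge0 .
\tag*{$\blacksquare$}
\]

\medskip
\textit{Proof of Lemma~\ref{lem:lyap}}:
Expanding the square, and applying the convexity of $\|\cdot\|^2$ to
$v_{k+1}=\sigma_kv_k+(1-\sigma_k)\frac{W_{k+1}-Z_k}{1-\sigma_k}$, we get the
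familiar relations
\begin{align*}
\|Z_k-\omega\|^2&=h_k+\sigma_k(h_k-h_{k-1})+\sigma_k(1+\sigma_k)\|v_k\|^2,\\
c\|v_{k+1}\|^2&\le\sigma_kc\|v_k\|^2+\frac{c}{1-\sigma_k}\|W_{k+1}-Z_k\|^2 .
\end{align*}
Let $E_k=h_k-h_{k-1}+c\|v_k\|^2$. Adding both relations to \eqref{eq:step}
gives $E_{k+1}\le\sigma_kE_k+\sigma_k(1+\sigma_k)\|v_k\|^2$, and therefore
\begin{equation}\label{eq:plus}
[E_{k+1}]_+\le\bsig[E_k]_++\bsig(1+\bsig)\|v_k\|^2 .
\end{equation}
By the definition of $E_k$, we also have $h_k\le h_{k-1}+[E_k]_+-c\|v_k\|^2$.
Multiplying this by $1-\bsig$ and adding \eqref{eq:plus} yields
\eqref{eq:descent}. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:main}}:
We again use the $\Phi$-inner product and write $\ell=\ell_\Phi\in(0,1)$. By
Propositions~\ref{prop:lift} and~\ref{prop:zeros}, $\zer(T)$ is nonempty. Fix
any $\omega\in\zer(T)$, and adopt the notation of Lemma~\ref{lem:lyap}.

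We first check \eqref{eq:step}. Since $W_{k+1}=Z_k-\rho_kQ(Z_k)$, expanding
the square and using Lemma~\ref{lem:Q} gives
\[
h_{k+1}\le\|Z_k-\omega\|^2
-\Big(\frac{2}{(1+\ell^2)\rho_k}-1\Big)\|W_{k+1}-Z_k\|^2 .
\]
By \eqref{eq:rho}, the coefficient in parentheses equals
$\varphi(\sigma_k)/(1-\sigma_k)$, where
\[
\varphi(t)=(1-t)\Big(\zeta\,\frac{2t^2-t+1}{(1-\bsig)^2}-1\Big),
\qquad\zeta=\frac{1+\ell}{1+\ell^2}>1 .
\]
For $0\le t\le\bsig$ we have
\[
\varphi'(t)=1-\zeta\,\frac{(1-t)^2+t^2+(1-2t)^2}{(1-\bsig)^2}<0 .
\]
Hence \eqref{eq:step} holds with $c=\varphi(\bsig)$. For this value,
\[
\varepsilon=(1-\bsig)c-\bsig(1+\bsig)=(\zeta-1)(2\bsig^2-\bsig+1)>0 ,
\]
and in particular $c>0$.

Lemma~\ref{lem:lyap} now gives $0\le(1-\bsig)h_{k-1}\le V_k\le V_0$ and
$\varepsilon\sum_k\|v_k\|^2\le V_0$. So $(W_k)$ is bounded and $v_k\to0$.
Since $\rho_k\ge(1-\bsig)^2/2$, it follows that
$Q(Z_k)=(\sigma_kv_k-v_{k+1})/\rho_k\to0$. Take a convergent subsequence
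$W_{k_j}\to W^\star$. Then $Z_{k_j}\to W^\star$, so Lemma~\ref{lem:Q} gives
$Q(W^\star)=0$ and $W^\star\in\zer(T)$.

We may therefore choose $\omega=W^\star$. Then $h_{k_j}$, $h_{k_j-1}$ and
$v_{k_j}$ tend to zero, and so does $V_{k_j}$. As $(V_k)$ is nonincreasing,
$(1-\bsig)h_{k-1}\le V_k\to0$, that is, $W_k\to W^\star$. By
Propositions~\ref{prop:zeros} and~\ref{prop:lift}, the $\bs x$-part of
$W^\star$ is a v-GNE of the uncertain game. \hfill$\blacksquare$

\end{document}
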